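# Minimax Rates without Closed Form in Weighted Tensor Product Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**—A signal of infinitely many variables is observed in white Gaussian noise of level $\varepsilon$. It lies in the unit ball of the weighted tensor product space with smoothness sequence $e^{\lambda|k|^\alpha}$ and weights $e^{\mu j^\beta}$. For $\alpha=\beta=1$, Ingster and Stepanova found the sharp asymptotics of estimation and detection in implicit form. We prove that an implicit form cannot be avoided. For all $\alpha,\beta>0$, neither the minimax risk nor the separation rate has even the order of an exp-log function, or of any real Liouvillian function. For $\alpha=\beta=1$, Pfaffian functions, which include Lambert's function, fail as well. The rates have the order of a non-oscillating (Hardy field) solution of an algebraic differential equation if and only if $1/\beta$ is an integer. In each negative case we give a lower bound on the error of any candidate formula. As a consequence, a projection estimator with a Liouvillian threshold can be rate optimal if and only if $\beta\ge1$.

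**Key words:** minimax estimation, signal detection, weighted tensor product space, Hardy field, Pfaffian function, differential transcendence.

**Mathematics Subject Classification:** primary 62G20; secondary 62G10, 26A12, 12H05.

## 1. INTRODUCTION

Let a function $f\in L_2([0,1]^\infty)$ be observed in white Gaussian noise of level $\varepsilon\to0$. Assume that its Fourier coefficients satisfy $\sum c_{\boldsymbol\ell}^2\theta_{\boldsymbol\ell}^2\le1$, where

$$c_{\boldsymbol\ell}=e^{S(\boldsymbol\ell)},\qquad S(\boldsymbol\ell)=\sum_{j:\,l_j\ne0}\big(\mu j^\beta+\lambda|l_j|^\alpha\big),\tag{1}$$

and $\lambda,\mu,\alpha,\beta>0$ are fixed. We study the minimax estimation error $R_\varepsilon$ and the separation rate $r^*_\varepsilon$ for testing $f=0$. Throughout the paper,

$$x=\log(\varepsilon^{-1}),\qquad L=\log x,\qquad \nu=1/\beta,\qquad \delta=1/(1+\beta).$$

For the usual function classes, minimax rates are given by finite formulas made of powers, exponentials and logarithms. This is so for Sobolev and analytic classes in fixed dimension (see [12]), and for the infinite-variate Sloan–Woźniakowski space [11]. The spaces (1) were studied by Ingster and Stepanova [10]. In their main example, the space $\mathcal A_{\lambda,\mu}$ of analytic functions ($\alpha=\beta=1$), they proved

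$$\log R_\varepsilon=-x+\frac{\sqrt x\,\log x}{2\sqrt{2\mu}}\,(1+o(1)),\tag{2}$$

together with a similar relation for $r_\varepsilon^*$. Relation (2) leaves the order of $R_\varepsilon$ undetermined. Their sharp asymptotics [10, Theorems 3 and 4] involve roots of nonlinear equations, and they doubted that these equations could be solved analytically.

An unsolvable equation is not in itself an obstacle. Only an approximate root is needed, and a few iterations usually supply one. We show that here no such procedure can succeed, and we determine which classes of functions can describe the rates. The classes are defined in Section 2.2.

| Class | It contains a function of the order of $R_\varepsilon$ (or of $r_\varepsilon^*$) |
|---|---|
| Liouvillian, including exp-log | never |
| Pfaffian | iff $1/\beta\in\mathbf N$ and the algebraic condition (U) of Section 3.3 holds; for $\beta=1$, iff $\alpha=\sqrt3/\pi$ or $\alpha=\sqrt{15}/(2\pi)$ |
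| differentially algebraic, in a Hardy field | iff $1/\beta\in\mathbf N$ |

In the positive cases the class even contains the sharp asymptotics (Theorem 4). In the negative cases every positive member of the class misses the rate, for all small $\varepsilon$, by a factor of at least

$$\exp\big(x^\delta/\log^kx\big)\tag{3}$$

with some $k$ (Theorem 2). For every $k$, an exp-log formula comes within the factor (3) (Theorem 1). Thus an explicit version of (2) can gain any power of $\log\log(\varepsilon^{-1})$ in the remainder, and no more. For $\beta<1$ the obstruction also affects the estimators (Theorem 3).

The prototype of such statements is Hardy's conjecture that the inverse of $(\log x)(\log\log x)$ is not asymptotic to an exp-log function. After work of Shackell [19], it was proved by van den Dries, Macintyre and Marker [3] and by van der Hoeven [9]. Camacho [1] extended the underlying truncation technique to Liouville closures. From this line of work we take the idea of discarding all terms below a fixed scale, so that an asymptotic relation becomes an exact one.

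Exact non-solvability of equations like ours goes back to Rosenlicht [15]. We use an invariant differential form as in [13, Section 2]. A criterion for an exact solution of $y'=R(y)$ to be Pfaffian is given by Freitag, Jimenez and Nagloo [5]. Our proof of differential transcendence follows the Hölder–Ostrowski method (see [7]). These works do not treat minimax risks, and we know of no earlier lower bound of this kind for a statistical rate.

Section 2 states the problems, and Section 3 introduces the tools. Section 4 contains the lower bounds, and Section 5 the matching sharp asymptotics. The lemmas are proved in Appendices I and II.

## 2. STATEMENT OF THE PROBLEMS

### 2.1. Estimation and Detection

Let $\mathbf Z_0^\infty$ be the set of finitely supported integer sequences $\boldsymbol\ell=(l_1,l_2,\dots)$, and let $\{\phi_{\boldsymbol\ell}\}$ be the tensor product Fourier basis. We observe $X_{\boldsymbol\ell}=\theta_{\boldsymbol\ell}+\varepsilon\xi_{\boldsymbol\ell}$, where $\theta_{\boldsymbol\ell}=(f,\phi_{\boldsymbol\ell})$ and the $\xi_{\boldsymbol\ell}$ are independent standard normal variables. Put

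$$\mathcal F=\Big\{f:\sum c_{\boldsymbol\ell}^2\theta_{\boldsymbol\ell}^2\le1\Big\},\qquad R_\varepsilon^2=\inf_{\tilde f}\sup_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|_2^2 .$$

Let $\gamma_\varepsilon(r)$ be the minimax sum of error probabilities for testing $f=0$ against $f\in\mathcal F$, $\|f\|_2\ge r$. A family $r_\varepsilon^*$ is a separation rate if $\gamma_\varepsilon(r_\varepsilon)$ tends to $0$ when $r_\varepsilon/r_\varepsilon^*\to\infty$ and to $1$ when $r_\varepsilon/r_\varepsilon^*\to0$.

### 2.2. Classes of Explicit Functions

We regard rates as germs of real functions of $x\to+\infty$. A *Hardy field* is a field of such germs that contains $\mathbf R$ and is closed under differentiation. Each of its elements is eventually monotone and of constant sign.

We use two standard facts [16, Theorems 1 and 2]. The real closure of a Hardy field $K$ is a Hardy field. If a $C^1$ germ $t$ satisfies $t'=P_1(t)/P_2(t)$, where $P_1,P_2\in K[T]$ and $P_2(t)$ is eventually nonzero, then $K(t)$ is a Hardy field.

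A *tower* is a chain of Hardy fields $\mathbf R=K_0\subset\dots\subset K_n$, $K_j=K_{j-1}(t_j)$, in which each $t_j$ is algebraic over $K_{j-1}$ or satisfies $t_j'=P_j(t_j)$ with $P_j\in K_{j-1}[T]$. A germ is called

- *elementary* if it is built from $x$ and real constants by real algebraic operations, $\exp$ and $\log$ (Hardy's class [8]);
- *Liouvillian* if it lies in a tower with all $\deg P_j\le1$;
- *Pfaffian* if it lies in a tower;
- *differentially algebraic* if it lies in a Hardy field of finite transcendence degree over $\mathbf R$.

Each class contains the preceding one. The last three are closed under field operations, differentiation, $\exp$ and $\log$.

Liouvillian formulas may contain indefinite integrals, such as the normal distribution function or the dilogarithm. Pfaffian formulas may also contain Lambert's function. Indeed, if $ye^y=a>0$, then $t=1/(1+y)$ satisfies $t'=(a'/a)t^2(t-1)$.

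The last class consists of all solutions of algebraic differential equations that lie in a Hardy field. Some non-oscillation requirement is needed, because the smooth solutions of a single such equation approximate every continuous function [17].

## 3. BASIC ELEMENTS OF THE STUDY

### 3.1. Counting Function

Let $N(t)=\operatorname{card}\{\boldsymbol\ell:c_{\boldsymbol\ell}\le t\}$. For $q=2,4$, choose $T_q$ with

$$\varepsilon^qT_q^qN(T_q)\asymp1,\tag{4}$$

and put $N_q=N(T_q)$, $H_q=\log T_q$. If $N$ is slowly varying, then by [10, relations (12)–(15)]

$$R_\varepsilon^2\sim\varepsilon^2N_2,\qquad \gamma_\varepsilon(r_\varepsilon)=2\Phi\Big(-\frac{r_\varepsilon^2}{\varepsilon^2\sqrt{8N_4}}\Big)+o(1).\tag{5}$$

We therefore normalize the separation rate as $r^*_\varepsilon=\varepsilon N_4^{1/4}$. Writing $\rho_2=R_\varepsilon$ and $\rho_4=r_\varepsilon^*$, we have $\rho_q\sim\varepsilon N_q^{1/q}\asymp T_q^{-1}$.

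### 3.2. Saddle Point Formula

For $h>0$, put

$$G(h)=2\sum_{k\ge1}e^{-\lambda hk^\alpha},\quad Z(h)=\sum_{j\ge1}\log\big(1+G(h)e^{-\mu hj^\beta}\big),\quad \Lambda(H)=\min_{h>0}\big(Z(h)+hH\big).\tag{6}$$

Since $e^{Z(h)}=\sum_{\boldsymbol\ell}e^{-hS(\boldsymbol\ell)}$, the function $Z$ is strictly convex. The minimum is attained at a unique point $h_H$, and $\Lambda'(H)=h_H$.

**Lemma 1.** *Let $C_0=\beta\delta^{1-\delta}/(\alpha\mu^\delta)$. For all $\alpha,\beta>0$, as $H\to\infty$,*

$$\Lambda(H)\sim C_0H^\delta\log H,\qquad h_H\sim\frac{\delta\Lambda(H)}H,\qquad N(e^H)\sim\frac{e^{\Lambda(H)}}{\sqrt{2\pi\nu\Lambda(H)}}.\tag{7}$$

For $\alpha=\beta=1$ the last relation is [10, (56)]. Since $\Lambda'\to0$, the function $N$ is slowly varying, so (5) applies.

### 3.3. The Fermi–Dirac Integral

Let $\omega$ be a standard logistic variable, so that $\mathbf Ee^{s\omega}=\pi s/\sin\pi s$ for $|s|<1$. Define

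$$F(w)=\int_0^\infty\log\big(1+e^{w-u^\beta}\big)\,du=\int_0^\infty\frac{y^\nu\,dy}{1+e^{y-w}}=\frac{\mathbf E(w+\omega)_+^{\nu+1}}{\nu+1}.\tag{8}$$

Both $F$ and $F'$ increase, and $0<F'\le F$. Write $g=\log G(h)$. Comparison of the monotone sums in (6) with integrals gives, as $h\to0$,

$$G(h)=Bh^{-1/\alpha}+O(1),\qquad Z(h)=(\mu h)^{-\nu}F(g)+O(g),\tag{9}$$

where $B=2\Gamma(1+1/\alpha)\lambda^{-1/\alpha}$.

As $w\to\infty$, the function $F$ has the Sommerfeld expansion [18], [2]

$$\hat F(w)=\frac{\pi\partial}{\sin\pi\partial}\,\frac{w^{\nu+1}}{\nu+1}=\frac{w^{\nu+1}}{\nu+1}+\frac{\pi^2\nu}6w^{\nu-1}+\cdots,\qquad\partial=\frac d{dw}.\tag{10}$$

It may be differentiated term by term. To see this, move the derivatives in (8) to the logistic density, and expand the power binomially on $|\omega|\le w/2$.

If $\nu\in\mathbf N$, then $\hat F$ is a polynomial. The symmetry of $\omega$ gives $F(w)=\hat F(w)+(-1)^\nu F(-w)$, that is,

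$$F(w)=\hat F(w)+(-1)^\nu\nu!\sum_{n\ge1}(-1)^{n-1}n^{-\nu-1}e^{-nw},\qquad w\ge0.\tag{11}$$

Put

$$\kappa=\alpha(\nu+1),\qquad Q=\nu F+F'/\alpha,\qquad U=\kappa+Q'/Q,$$

and let $\hat Q,\hat U$ be the formal series obtained in the same way from $\hat F$. With $h(w)=B^\alpha e^{-\alpha w}$, define

$$\Psi(x)=\min_w\big\{(\mu h(w))^{-\nu}F(w)+h(w)x\big\}.\tag{12}$$

The minimum is attained at the unique root $w=w(x)$ of

$$e^{\kappa w}Q(w)=\mu^\nu B^\kappa x.\tag{13}$$

Let $D=x\,d/dx=d/dL$ and $A=(F+Q)Q^{-\delta}$. From (12) and (13),

$$\Psi(x)=(x/\mu)^\delta A(w),\qquad\Psi'(x)=h(w),\qquad Dw=1/U(w).\tag{14}$$

By (10), $A$ has a differentiable expansion $\delta^{-\delta}w+a_0+a_1w^{-1}+\cdots$. Hence $w\sim L/\kappa$, $\Psi\sim C_0x^\delta L$ and $\Psi'\sim\delta C_0x^{\delta-1}L$.

For $\nu\in\mathbf N$, the rational function $\hat U$ is nonconstant and equals $\kappa\neq0$ at infinity. It therefore has a complex zero. We shall need the following condition.

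**(U)** *The function $\hat U$ has only one zero in $\mathbf C$, not counting multiplicity.*

**Example.** If $\beta=1$, then

$$\hat U(w)=2\alpha\,\frac{w^2+3w/\alpha+1/\alpha^2+\pi^2/3}{w^2+2w/\alpha+\pi^2/3}.$$

The two quadratics share a root exactly when the denominator has a double root. So (U) holds exactly when one of the two discriminants vanishes, that is, for $\alpha=\sqrt{15}/(2\pi)$ or $\alpha=\sqrt3/\pi$. In particular, (U) fails for $\mathcal A_{\lambda,\mu}$.

**Remark 1.** For each $\nu\in\mathbf N$, condition (U) holds for at most finitely many $\alpha$. Indeed, let $w_0$ be a root of $\hat F$ of multiplicity $m$, and put $p(u)=\nu u^m+mu^{m-1}$. For complex $\alpha\to\infty$, the function $\alpha^{-1}\hat U(w_0+u/\alpha)$ tends to $\nu+1+p'(u)/p(u)$. By Hurwitz's theorem, $\hat U$ then has a zero near $w_0$. By (10), $\hat F$ has at least two distinct roots. Thus the set of complex $\alpha\ne0$ satisfying (U) is bounded. It is constructible, and hence finite. We have not determined whether it contains a positive $\alpha$ when $\nu\ge2$.

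## 4. RATE OPTIMALITY

### 4.1. Refined Log-Asymptotics

Below, $c$ denotes small positive constants.

**Theorem 1.** *For all $\alpha,\beta>0$ and $q=2,4$,*

$$\log\rho_q=-x+\Psi(x)/q+O(x^{\delta-c}).\tag{15}$$

*For every $k$ there is an elementary function $\Psi_k$ with $\Psi-\Psi_k=O(x^\delta L^{-k})$.*

*Proof.* At $h=h(w)$, relation (9) gives $g=w+O(e^{-w})$. Since $F'\le F$, it follows that $Z(h)=(\mu h)^{-\nu}F(w)(1+O(h^c))$. The minima defining $\Lambda(H)$ and $\Psi(H)$ are both attained at points $h\asymp H^{\delta-1}\log H$. Evaluating each function at the minimizer of the other, we get $\Lambda(H)=\Psi(H)(1+O(H^{-c}))$.

By (4) and (7), $H_q=x+O(x^\delta L)$, so $\Psi(H_q)=\Psi(x)+O(x^{2\delta-1}L^2)$. Therefore $\log N_q=\Psi(x)+O(x^{\delta-c})$, which is (15).

Now write (13) as $\kappa w=L+\log(\mu^\nu B^\kappa)-\log Q(w)$. Replace $Q$ by a partial sum of $\hat Q$ with relative error $O(w^{-k})$, and iterate, starting from $L/\kappa=w+O(\log L)$. Each step multiplies the error by $O(1/L)$ and adds $O(L^{-k})$. After $k+1$ steps we have an elementary function equal to $w+O(L^{-k})$. Substituting it into a partial sum of the expansion of $A$ in (14) gives $\Psi_k$. □

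**Remark 2.** In particular,

$$\log(\rho_q/\varepsilon)\sim\frac{\beta\,x^{1/(1+\beta)}\log x}{q\alpha(1+\beta)^{\beta/(1+\beta)}\mu^{1/(1+\beta)}}.$$

This removes the restriction $\beta>1/2$ from the leading term in [10, Theorem 2]. It also corrects the constant there, which has $\beta^2$ in place of $\beta$. The extra factor enters in [10, (47)], where $\log (\mu h)^{-1/\beta}$ is replaced by $\log h^{-1}$.

### 4.2. Lower Bound for Explicit Rates

Call a germ *moderate* if it is $O(L^k)$ for some $k$, and *negligible* if it is $O(L^{-k})$ for every $k$. The first lemma permits differentiation of asymptotic relations.

**Lemma 2.** *Let $y$ and $v\to+\infty$ lie in a Hardy field containing $x$ and $L$.*

(a) *If $y=O(v^s)$ for a real $s$, then $dy/dv=O(v^s)$. In particular, if $y$ is moderate or negligible, then so is $Dy$.*

(b) *Let $\varphi$ be a $C^2$ germ with $\varphi$ and $D^2\varphi$ moderate. If $y-\varphi$ is negligible, then so is $Dy-D\varphi$.*

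The next two lemmas concern approximate solutions of the last equation in (14), namely germs $v$ such that

$$v\sim L/\kappa\qquad\text{and}\qquad 1/Dv-U(v)\ \text{ is negligible}.\tag{16}$$

**Lemma 3.** *Let $\nu\in\mathbf N$. No Liouvillian germ satisfies (16). If a Pfaffian germ satisfies (16), then (U) holds.*

**Lemma 4.** *Let $\nu\notin\mathbf N$. No differentially algebraic germ satisfies (16).*

Lemmas 2–4 are proved in Appendix II. They lead to the main result.

**Theorem 2.** *Let $\rho$ be a positive germ, and assume one of the following:*

(i) *$\rho$ is Liouvillian;*

(ii) *$\rho$ is Pfaffian, $1/\beta\in\mathbf N$, and (U) fails, as it does for $\alpha=\beta=1$;*

(iii) *$\rho$ is differentially algebraic and $1/\beta\notin\mathbf N$.*

*Then there is $k$ such that, for $q=2,4$ and all sufficiently small $\varepsilon$,*

$$\Big|\log\frac{\rho}{\rho_q}\Big|\ge\frac{\log^{1/(1+\beta)}(\varepsilon^{-1})}{\big(\log\log(\varepsilon^{-1})\big)^k}.\tag{17}$$

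*Proof.* Suppose that for one value of $q$ no such $k$ exists. Put $y=q(\log\rho+x)$. By Theorem 1, for each $k$ the inequality $|y-\Psi_k|<x^\delta L^{1-k}$ holds along a sequence $x\to\infty$. Both sides lie in one Hardy field, so the inequality holds for all large $x$. Hence $x^{-\delta}(y-\Psi)$ is negligible.

By (14), $x^{-\delta}\Psi$ and $w$ are $O(L)$, and their second $D$-derivatives are bounded. Lemma 2(b) shows that

$$(D+\delta)\big(x^{-\delta}(y-\Psi)\big)=x^{1-\delta}(y'-\Psi')$$

is negligible. Since $x^{1-\delta}\Psi'\asymp L$, the germ $y'/\Psi'-1$ is negligible too. Define

$$v=\log B-\alpha^{-1}\log y'.$$

This germ belongs to the same class as $\rho$. By (14), $w=\log B-\alpha^{-1}\log\Psi'$, so $v-w$ is negligible.

A second application of Lemma 2(b) shows that $Dv-1/U(w)$ is negligible. As $U\to\kappa$ and $U'$ is bounded at infinity, $v$ satisfies (16). This contradicts Lemma 3 if $\nu\in\mathbf N$, and Lemma 4 otherwise. □

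By Theorem 1, the exponent $k$ in (17) cannot be chosen independently of $\rho$, even among elementary functions.

### 4.3. Projection Estimators with Explicit Thresholds

The estimator used in [10] is $\hat f_t=\sum_{c_{\boldsymbol\ell}\le t}X_{\boldsymbol\ell}\phi_{\boldsymbol\ell}$. Its maximal risk over $\mathcal F$ equals

$$R_\varepsilon^2(t)=\varepsilon^2N(t)+\max\{c_{\boldsymbol\ell}^{-2}:c_{\boldsymbol\ell}>t\}.$$

**Theorem 3.** (a) *If $\beta\ge1$, there is an elementary threshold $t$ with $R_\varepsilon(t)\sim R_\varepsilon$.*

(b) *Let $\beta<1$, and let the threshold $t>0$ satisfy one of the assumptions (i)–(iii) made on $\rho$ in Theorem 2. Then for some $k$ and all small $\varepsilon$,*

$$R_\varepsilon^2(t)\ge R_\varepsilon^2\exp\big(x^{(1-\beta)/(1+\beta)}L^{-k}\big).$$

*Proof.* Note that $2\delta-1=(1-\beta)/(1+\beta)$. By Lemma 1, for $\Delta=o(x)$,

$$\log\big(N(e^{H_2+\Delta})/N_2\big)=(\delta C_0+o(1))\,x^{\delta-1}L\,\Delta+o(1).\tag{18}$$

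(a) Take $\log t=x-\Psi_3/2+x^\delta L^{-2}$. By Theorem 1, $\log t-H_2\sim x^\delta L^{-2}$. Hence $t^{-2}=o(R_\varepsilon^2)$. Since $\delta\le1/2$, relation (18) gives $N(t)\sim N_2$.

(b) Theorem 2, applied to $1/t$, gives $|\log t-H_2|\ge\Delta:=x^\delta L^{-k}$ for some $k$. If $\log t\ge H_2+\Delta$, the claim follows from (18) and the variance term.

Let $\log t\le H_2-\Delta$. By (18), $N(e^{H_2-\Delta/2})>N(e^{H_2-\Delta})$, so some $c_{\boldsymbol\ell}$ lies in $(t,e^{H_2-\Delta/2}]$. The bias term is then at least $T_2^{-2}e^\Delta\asymp R_\varepsilon^2e^\Delta$, which exceeds the stated bound. □

## 5. SHARP OPTIMALITY

### 5.1. Sharp Asymptotics for Integer $1/\beta$

We now show that the assumptions on $\alpha$ and $\beta$ in Theorem 2 cannot be weakened. Let $\nu\in\mathbf N$, and let $W=W(x)\to\infty$ be the large root of

$$e^{\kappa W}\hat Q(W)=\mu^\nu B^\kappa x.\tag{19}$$

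By (11), $W=w(x)+o(1)$.

Since $\beta\le1$, the function $\varphi(u)=\log(1+e^{g-\mu hu^\beta})$ is convex and decreasing. The trapezoid and midpoint inequalities give

$$\int_0^\infty\varphi-\frac{\varphi(0)}2\le\sum_{j\ge1}\varphi(j)\le\int_0^\infty\varphi-\frac{\varphi(1)}2 .$$

As $\varphi(0)-\varphi(1)\le\mu h$, we obtain

$$Z(h)=(\mu h)^{-\nu}F(g)-g/2+o(1).\tag{20}$$

**Theorem 4.** *Let $1/\beta\in\mathbf N$. There are elementary functions $E_q$ with $\rho_q\sim E_q(W(x))$, $q=2,4$. The germs $E_q(W(x))$ are differentially algebraic, and they are Pfaffian if (U) holds.*

*Proof.* The Mellin transform (see [4]) gives

$$G(h)=Bh^{-1/\alpha}+2\sum_{n=0}^{\nu}\zeta(-\alpha n)\frac{(-\lambda h)^n}{n!}+O(h^{\nu+1}).$$

Insert this and (11) into (20). At $h=h(w)$ we get $Z(h)=Z_1(w)+o(1)$. Here $Z_1$ is the sum of $(\mu h)^{-\nu}\hat F(w)$ and finitely many terms $h^{-s}P(w)$, with $0\le s<\nu$ and polynomials $P$.

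Put $n_q=\log N_q$ and $b=\frac12\log(2\pi\nu C_0x^\delta L)$. By (4) and (7),

$$n_q=\Lambda(x-n_q/q)-b+o(1).$$

The minimizer in this value of $\Lambda$ is asymptotic to $h(W)$. Thus $(1+h/q)n_q\le Z_1(w)+hx-b+o(1)$ uniformly for $|w-W|\le1$, with equality at one such point. Consequently,

$$n_q=\min_{|w-W|\le1}\Xi(w)+o(1),\qquad\Xi(w)=\frac{Z_1(w)+h(w)x-b}{1+h(w)/q}.$$

As functions of $s$, in the norm of $C^3[-1,1]$,

$$\frac{\Xi(W+s)}{h(W)x}=e^{\alpha\nu s}\frac{\hat F(W+s)}{\hat Q(W)}+e^{-\alpha s}+O(x^{-c}).$$

The main term is stationary at $s=0$. It converges in $C^3$ to $e^{\alpha\nu s}/\nu+e^{-\alpha s}$, whose second derivative is positive. Hence the minimizer of $\Xi$ is $W+O(x^{-c})$.

Newton's iterates $w_0=W$, $w_{m+1}=w_m-\Xi'(w_m)/\Xi''(w_m)$ approach this minimizer with error $O(x^{-2^mc})$. For a fixed large $m$ we therefore have $n_q=\Xi(w_m)+o(1)$. By (19), $x$ is an elementary function of $W$, and so is $\Xi(w_m)$. This proves the first assertion.

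Since $DW=1/\hat U(W)$, the field $\mathbf R(x,W)$ is a Hardy field, and $E_q(W)$ is differentially algebraic. Under (U), the only zero $a$ of $\hat U$ is real, and $1/\hat U(W)$ is a polynomial in $t=1/(W-a)$. Then $Dt=-t^2/\hat U(W)$ is a polynomial in $t$. Hence $W$ and $E_q(W)$ are Pfaffian. □

### 5.2. Sharp Asymptotics for Analytic Functions

For $\mathcal A_{\lambda,\mu}$ no iteration is needed, and one equation serves both statistical problems.

**Theorem 5.** *Let $\alpha=\beta=1$, and let $W$ be the large root of*

$$\big(W^2+2W+\pi^2/3\big)e^{2W}=8\mu\lambda^{-2}\log(\varepsilon^{-1}).$$

*Then (5) holds with*

$$N_q\sim\sqrt{\frac\mu{\pi\lambda}}\;\frac1W\exp\Big\{\frac{W^2+W+\pi^2/3}\mu\Big(\frac{\lambda e^W}2-\frac1q\Big)-W-\frac{\lambda(W+1)}{2\mu}\Big\}.$$

*Proof.* Here $h=h(w)=2e^{-w}/\lambda$ and $G=2/(e^{\lambda h}-1)$, so $g=w-\lambda h/2+O(h^2)$. By (11) and (20),

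$$Z(h)=\frac{w^2+\pi^2/3}{2\mu h}-m(w)+o(1),\qquad m(w)=\frac{\lambda(w+1)}{2\mu}+\frac w2 .$$

Let $\hat\Psi(x)=(W^2+W+\pi^2/3)/(\mu h(W))$. This is the minimum (12) with $\hat F$ in place of $F$. The minimizers for $\Lambda(H_q)$ and $\hat\Psi(H_q)$ both correspond to $w=W+o(1)$. Hence $\Lambda(H_q)=\hat\Psi(H_q)-m(W)+o(1)$.

We have $\hat\Psi'=h(W)$, $\hat\Psi''=O(x^{-3/2}L)$ and $x-H_q=q^{-1}\log N_q+O(1)=O(\sqrt x\,L)$. Taylor's formula first gives $\log N_q=\hat\Psi(x)+O(L^2)$, and then

$$\hat\Psi(H_q)=\hat\Psi(x)\big(1-h(W)/q\big)+o(1).$$

It remains to apply (7) with $2\pi\Lambda(H_q)\sim\pi\lambda W^2e^W/\mu$. □

By Theorem 2(ii), no Pfaffian function can take the place of $W$ in this formula, even if only the order of $N_q$ is required.

## APPENDIX I: PROOF OF LEMMA 1

As in [10], consider the probability measure $\mathbf P_h(\boldsymbol\ell)=e^{-hS(\boldsymbol\ell)-Z(h)}$, with $h=h_H\to0$. Then $\mathbf E_hS=H$ and

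$$N(e^H)=e^{\Lambda(H)}\,\mathbf E_h\big(e^V\mathbb I_{\{V\le0\}}\big),\qquad V=h(S-H).\tag{21}$$

Under $\mathbf P_h$, the variable $hS$ is distributed as $\sum_jI_j(y_j+\eta_j)$, where $y_j=\mu hj^\beta$ and all $I_j,\eta_j$ are independent. The $I_j$ are Bernoulli variables with means $p_j=(1+e^{y_j-g})^{-1}$. The $\eta_j$ are copies of a variable $\eta>0$ with

$$\mathbf Ee^{s\eta}=G(h(1-s))/G(h)\to(1-s)^{-1/\alpha},\qquad s<1.$$

Thus $\eta$ converges to a gamma variable, together with all moments.

*Moments.* Let $J=(g/(\mu h))^\nu$. It grows faster than any power of $g$. A sum $\sum_j\varphi(y_j)$ differs from $(\mu h)^{-\nu}\int_0^\infty\varphi(y)\nu y^{\nu-1}dy$ by at most the total variation of $\varphi$. For the functions used below this variation is $O(g^3)$. Therefore

$$\sum_jp_jy_j^m\sim\frac{\nu Jg^m}{\nu+m}\quad(0\le m\le3),\qquad\sum_jp_j(1-p_j)(y_j+\mathbf E\eta)^2\sim\nu Jg.$$

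It follows that $hH\sim\delta Jg$ and $\sigma^2:=\operatorname{Var}V\sim\nu Jg$. The third-order Lyapunov ratio is $\Gamma_3=O(Jg^3/\sigma^3)=O(g^2/\sigma)$.

By (9), $Z(h)\sim(1-\delta)Jg$, so $\Lambda\sim Jg$. The relation $hH\sim\delta Jg$ means that $J\sim(H/(\delta\mu))^\delta$. Also $g\sim\alpha^{-1}\log h^{-1}\sim(\beta\delta/\alpha)\log H$. This proves the first two relations in (7), and shows that $\sigma^2\sim\nu\Lambda$.

*Characteristic function.* Let $\chi(t)=\mathbf E_he^{itV}$. Esseen's inequality [14, Lemma 5.1], which extends to infinite sums by passage to the limit, gives

$$|\chi(s/\sigma)-e^{-s^2/2}|\le16\,\Gamma_3|s|^3e^{-s^2/3},\qquad|s|<(4\Gamma_3)^{-1}.$$

This covers the range $|t|\le c/g^2$.

Fix $a>0$. For small $h$ we have $|\mathbf Ee^{it\eta}|\le1-c_at^2$ on $[-a,a]$, with $c_a>0$. Near zero this follows from the convergence of moments. Away from zero it follows from the locally uniform convergence of characteristic functions. Hence, for $c/g^2\le|t|\le a$,

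$$|\chi(t)|\le\exp\Big(-c_at^2\sum_jp_j\Big)\le\exp(-c_a'J/g^4)=o(1/\sigma).$$

We conclude that $\sigma\int_{-a}^a|\chi(t)-e^{-\sigma^2t^2/2}|\,dt\to0$.

*Smoothing.* By Fourier inversion, $\sqrt{2\pi}\,\sigma\,\mathbf E_h\psi(V)\to\int\psi$ for every continuous integrable $\psi$ whose Fourier transform has compact support. The function $e^y\mathbb I_{\{y\le0\}}$ has majorants and minorants of this kind with integrals arbitrarily close to $1$ (Graham and Vaaler [6]). So the expectation in (21) is asymptotic to $(2\pi\sigma^2)^{-1/2}$. □

## APPENDIX II: PROOFS OF LEMMAS 2–4

*Proof of Lemma 2.* (a) The germ $dy/dv=y'/v'$ is eventually monotone and of constant sign. Its modulus at $v$ is therefore at most the absolute increment of $y$ over one of the intervals $[v-1,v]$, $[v,v+1]$. For the last assertion take $v=L$.

(b) Put $e=y-\varphi$, viewed as a function of $L$. By (a), $D^2e$ is moderate. For $0<\eta\le1$, Taylor's formula gives

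$$|De(L)|\le2\eta^{-1}\sup|e|+\eta\sup|D^2e|,$$

with suprema over $[L,L+1]$. Take $\eta=L^{-k}$ with $k$ arbitrarily large. □

*Proof of Lemma 3.* Let $v$ satisfy (16) and lie in a tower $K_0\subset\dots\subset K_n$. We may assume that $t_1=x$ and $t_2=L$. Then at each transcendental step $Dt_j$ is a polynomial in $t_j$ over $K_{j-1}$. In the Liouvillian case its degree is at most one.

*Step 1: the residue field.* Let $\mathcal H$ be the real closure of $K_n$. Then $\Omega=\mathcal H+i\mathcal H$ is an algebraically closed field of complex-valued germs. The modulus of each element is eventually comparable with every power of $L$. Hence the moderate elements form a valuation ring $\mathcal O$, whose maximal ideal $\mathfrak m$ consists of the negligible elements. Below, "unit" means a unit of $\mathcal O$, and a bar denotes reduction modulo $\mathfrak m$.

By Lemma 2(a), $D$ induces a derivation of $\mathcal O/\mathfrak m$. Its field of constants is $\mathbf C$: if $Dy\in\mathfrak m$, then integration from $L$ to infinity gives $y\in\mathbf C+\mathfrak m$.

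The element $z=\bar v$ is not in $\mathbf C$, because $v\to\infty$. By (11) and (16),

$$\hat U(z)\,Dz=1.\tag{22}$$

Let $\Omega_j$ be the algebraic closure of $K_j$ in $\Omega$, and let $\mathbf k_j$ be its residue field. All these fields are algebraically closed and stable under $D$, and $\mathbf k_0=\mathbf C$. Take the first $j$ with $z\in\mathbf k_j$, and put $E=\Omega_{j-1}$, $\mathbf k=\mathbf k_{j-1}$, $t=t_j$.

Then $t\notin E$, so $Dt=P(t)$ with $P\in E[T]$. The field $\mathbf k_j$ is algebraic over the residue field of $E(t)$. The latter is therefore strictly larger than $\mathbf k$.

*Step 2: reduction of the equation for $t$.* We claim that some $u=(t-a)/b$, with $a,b\in E$, is a unit and satisfies $\bar u\notin\mathbf k$.

Suppose first that for some $a$ no quotient $(t-a)/b$ is a unit. Since $E$ is algebraically closed, no quotient $(t-a)^m/b$ with $m\ne0$ is a unit either. Every nonzero polynomial in $t-a$ then has a single dominant term. Hence every unit in $E(t)$ lies in $E\cdot(1+\mathfrak m)$, which contradicts Step 1.

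So each $t-a$ is a unit times an element of $E$. Every rational function of $t$ factors into an element of $E$ and powers of the $t-a$. If all these units had residues in $\mathbf k$, the residue field of $E(t)$ would again be $\mathbf k$. The claim follows.

The element $\bar u$ is transcendental over $\mathbf k$. Thus a nonzero polynomial in $u$ over $E$, divided by a dominant coefficient, is a unit. This has two consequences. First, the residue field of $E(t)=E(u)$ is $\mathbf k(\bar u)$, so $z$ is algebraic over $\mathbf k(\bar u)$. Second, the polynomial

$$Du=\big(P(a+bu)-Da-u\,Db\big)/b$$

has all its coefficients in $\mathcal O$, because $Du\in\mathcal O$. Hence

$$D\bar u=P_0(\bar u),\qquad P_0\in\mathbf k[T],\quad\deg P_0\le\max(\deg P,1).\tag{23}$$

*Step 3: $z$ lies in $\mathbf k(\bar u)$.* Let $z_1=z$, and let $z_2\in\mathbf k_j$ be a conjugate of $z$ over $\mathbf k(\bar u)$. Derivations extend uniquely to algebraic extensions, so $z_2$ also satisfies (22).

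The field $\mathbf k(\bar u,z_1,z_2)$ is a function field in one variable over $\mathbf k$. For $m=1,2$, let $\partial_m$ be its $\mathbf k$-linear derivation with $\partial_mz_m=1/\hat U(z_m)$. The commutator $[D,\partial_m]$ is a derivation that vanishes on $\mathbf k$ and on $z_m$, so it is zero. Writing $\partial_2=C\partial_1$, we get $DC=0$. Thus $C\in\mathbf C\setminus\{0\}$, and the differentials over $\mathbf k$ satisfy

$$\hat U(z_1)\,dz_1=C\,\hat U(z_2)\,dz_2 .$$

Equivalently,

$$\kappa\,d(z_1-Cz_2)=C\,\frac{d\hat Q(z_2)}{\hat Q(z_2)}-\frac{d\hat Q(z_1)}{\hat Q(z_1)}.$$

The right side has at most simple poles. The differential of an element outside $\mathbf k$ has a pole of order at least two. Therefore $z_1=Cz_2+e$ with $e\in\mathbf k$, and so $\hat U(CT+e)=\hat U(T)$ identically.

At infinity, $\hat U(T)=\kappa+(\nu+1)T^{-1}+\cdots$. The coefficients of $T^{-1}$ give $C=1$, and those of $T^{-2}$ then give $e=0$. Hence $z_2=z_1$, and $z=\varphi(\bar u)$ for a nonconstant $\varphi\in\mathbf k(T)$.

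*Step 4: poles.* By (23), $D$ preserves the local ring of $\mathbf k(\bar u)$ at every finite point. If $\deg P_0\le2$, it also preserves the local ring at infinity, since $D(1/\bar u)=-P_0(\bar u)/\bar u^2$.

Let $w_0$ be any zero of $\hat U$. The map $\varphi$ takes the value $w_0$ at some point of $\mathbf k\cup\{\infty\}$. At this point $z$ is regular, whereas $Dz=1/\hat U(z)$ has a pole. The point must therefore be $\infty$, and $\deg P_0\ge3$. The last inequality excludes the Liouvillian case. Moreover, every zero of $\hat U$ equals $\varphi(\infty)$, which is (U). □

*Proof of Lemma 4.* Suppose that $v$ satisfies (16) and lies in a Hardy field of finite transcendence degree. We may assume that this field contains $x$ and $L$.

*Step 1: passage to formal series.* Put $u_0=1/Dv$ and $u_{m+1}=du_m/dv$. By (16), $u_0$ has the asymptotic expansion $\hat U(v)$ in powers of $1/v$. By Lemma 2(a), applied to the remainders, $u_m$ has the expansion $\hat U^{(m)}(v)$. The germs $u_0,u_1,\dots$ satisfy a nontrivial polynomial relation over $\mathbf R$. The series $\hat U,\hat U',\dots$ then satisfy the same relation.

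Let $\mathbb S$ be the field of formal series $\sum a_sw^s$, with real exponents and complex coefficients, that have finitely many terms above any given exponent. In $\mathbb S$ we have

$$\hat Q'=(\hat U-\kappa)\hat Q,\qquad\hat F'=\alpha(\hat Q-\nu\hat F).$$

Hence the differential field generated by $\hat U,\hat Q,\hat F$ has finite transcendence degree. In particular, the series $y_m=\hat F^{(m)}$, $m\ge0$, are algebraically dependent over $\mathbf C$.

*Step 2: a difference equation.* Let $\mathbb K\subset\mathbb S$ be the subfield of series that converge absolutely for large $w$. The shift $\tau=e^{2\pi i\partial}$, which replaces $w$ by $w+2\pi i$, is an automorphism of $\mathbb S$ preserving $\mathbb K$. Its fixed field is $\mathbf C$. Indeed, if $aw^s$ is the leading nonconstant term of $y$, then $\tau y-y$ begins with $2\pi i\,asw^{s-1}$.

By (10),

$$(\tau-1)\hat F=2\pi i\,e^{\pi i\partial}w^\nu=2\pi i\,(w+\pi i)^\nu .$$

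Thus $d_m=\tau y_m-y_m\in\mathbb K$ for all $m$.

*Step 3: reduction to a linear relation.* Take the least $r$ such that $y_0,\dots,y_r$ are algebraically dependent over $\mathbb K$. Their relations form a prime ideal of height one in $\mathbb K[Y_0,\dots,Y_r]$, which is principal. Choose a generator $P$ in which some monomial of highest total degree has coefficient $1$.

For a polynomial $M$, let $M^*$ be obtained by applying $\tau$ to its coefficients and replacing each $Y_m$ by $Y_m+d_m$. Then $M^*(y)=\tau(M(y))$. So $P^*$ is a relation of the same degree as $P$, with the same coefficient $1$. Therefore $P^*=P$.

The operation $*$ commutes with the derivatives $\partial/\partial Y_m$. A suitable partial derivative of $P$ of order $\deg P-1$ is a polynomial $M=\sum e_mY_m+e$ of degree exactly one, and $M^*=M$. It follows that the $e_m$ and $M(y)$ are fixed by $\tau$, so they are complex numbers. Hence

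$$p(\partial)\hat F=M(y)-e\in\mathbb K,\qquad p(s)=\sum e_ms^m\not\equiv0.\tag{24}$$

*Step 4: divergence.* Write $p(s)\,\pi s/\sin\pi s=\sum b_ns^n$. This function has poles, so $\limsup|b_n|^{1/n}>0$. By (10),

$$(\nu+1)\,p(\partial)\hat F=\sum_{n\ge0}b_n\,n!\binom{\nu+1}n\,w^{\nu+1-n}.$$

Since $\nu$ is not an integer, $\big|n!\binom{\nu+1}n\big|^{1/n}\to\infty$. The series diverges for every $w$, which contradicts (24). □
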